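\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm,booktabs,stmaryrd,tikz}
\usepackage[margin=1in]{geometry}

\def\A{\mathcal{A}}
\def\C{\mathcal{C}}
\def\T{\mathcal{T}}
\def\Qh{\mathsf{Q}_h}
\def\llb{\llbracket}
\def\rrb{\rrbracket}
\def\cond{\operatorname{cond}}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\title[The critical level of irregularity for DG preconditioners]{On the critical level of irregularity for conforming subspace preconditioners for discontinuous Galerkin methods on quadtree meshes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We ask how irregular a planar quadtree mesh may be before the conforming subspace ceases to be a good coarse space for the interior penalty discontinuous Galerkin (DG) method.
Let all elements have degree $p$, and let the sizes of neighboring elements differ by a factor of at most $2^\ell$.
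If $\ell\le4$ or $2^\ell\le p^4/8$, then a conforming solve combined with point Jacobi gives a condition number bounded in terms of $\ell$ alone, however long the chains of hanging vertices are.
If $2^\ell\ge8(p+1)^4$, the condition number can grow like a power of the number of elements.
For bilinear elements we find the threshold exactly: four levels of irregularity are safe, and five are not.
The residual error estimator of the conforming method is reliable in the first range, and fails to be uniformly reliable in the second.
Adding one function per hanging vertex to the preconditioner gives a bound depending only on $\ell$, for every $\ell$ and $p$.
\end{abstract}

\maketitle

\section{Introduction}

Discontinuous Galerkin (DG) methods accept meshes with many hanging vertices per edge, and such meshes are supported by general-purpose software \cite{CDK}.
A simple way to precondition the resulting systems is to solve a problem in the conforming subspace, and to treat the remainder with a Jacobi method on the element boundaries \cite{DLVZ,ASVZ}.
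Pazner and Kolev \cite{PK} extended this approach to meshes with hanging vertices.
They allow their constants to depend on the level of irregularity, and they test the method on adaptive meshes and on random meshes with up to three such levels.
Their analysis, however, also assumes that the mesh is quasi-uniform, which rules out deep local refinement.
It is natural to ask whether a bound on the level of irregularity is enough by itself.

In this work, we show that the answer depends on the polynomial degree.
We consider planar quadtree meshes with uniform degree $p$, in which neighboring elements differ by at most $\ell$ refinement levels.
We call the pair $(\ell,p)$
\begin{equation}\label{eq:regimes}
\begin{aligned}
&\text{\emph{subcritical} if} && \ell\le4 \ \text{ or }\ 2^\ell\le p^4/8,\\
&\text{\emph{supercritical} if} && 2^\ell\ge8(p+1)^4, \ \text{ or if }\ p=1 \text{ and } \ell\ge5.
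\end{aligned}
\end{equation}
In the subcritical case, the $hp$ averaging estimate behind the preconditioner holds on every such mesh, with a constant of the optimal order $2^\ell$.
In the supercritical case, no averaging operator satisfies it with a mesh-independent constant, and the condition number can grow like a power of the number of elements.
The critical level is therefore $4\log_2p+O(1)$, and it is exactly four for $p=1$.
Pairs lying between the two ranges are left undecided.
We also give a modified preconditioner whose condition number depends only on $\ell$, for all pairs.

The threshold is caused by chains of hanging vertices.
The value of a conforming function at a hanging vertex is dictated by a coarser element.
An error in this value spreads along the edge that starts at the vertex, and so reaches the hanging vertices of that edge.
A rough count explains the exponent four.
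A polynomial of degree $p$ can confine the error to a fraction $p^{-2}$ of an edge, but not to less.
An edge that starts in this zone passes the error on only if it has hanging vertices in its own such zone, which requires a relative length of about $p^22^{-\ell}$ or more.
Each error therefore produces up to about $2^\ell/p^4$ new ones.

Earlier analyses known to us exclude long chains by assumption.
Averaging operators go back to Oswald \cite{Oswald}, with $hp$ estimates in \cite{BE,HSW}, and uniform high-order preconditioners on conforming meshes are given in \cite{ASVZ,BCCD}.
For 1-irregular meshes, see \cite{BCD} for bounded degree, and the recent work of Li and Zheng \cite{LZ} for $hp$-robust Schwarz methods.
Residual estimators on such meshes are treated in \cite{CH}.
Bonito and Nochetto \cite{BN} allow several hanging vertices per edge, but limit the distance over which their constraints propagate.
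Beir\~ao da Veiga, Canuto, Nochetto, Vacca and Verani \cite{BCNVV} bound a global index, and with it the length of all chains; their constants blow up with this bound.
Our upper bounds place no limit on the length of chains, and our lower bounds show that a bound on $\ell$ cannot in general replace such a limit.
The averaging estimates of Karakashian and Pascal \cite{KP} on nonconforming meshes concern norms without local weights, and are a different matter (see Remark \ref{rem:weights}).

Section \ref{sec:dg} fixes the discretization and describes the chains.
Section \ref{sec:approx} proves the upper and lower bounds for conforming approximation, and draws a consequence for error estimation.
Section \ref{sec:prec} applies these bounds to the preconditioner and introduces its modification.
Section \ref{sec:concl} contains conclusions.

\section{Discontinuous Galerkin discretization}\label{sec:dg}

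Let $\Omega\subset\mathbb R^2$ be a bounded Lipschitz domain made of unit lattice squares.
We solve $-\Delta u=f$ in $\Omega$, with $u=0$ on $\partial\Omega$.
A \emph{mesh} $\T$ is obtained from the lattice squares by finitely many subdivisions of a square into four.
The side length of $\kappa\in\T$ is $h_\kappa$.
The set $\Gamma$ of \emph{faces} consists of the segments $\partial\kappa\cap\partial\kappa'$ of positive length and of the element sides in $\partial\Omega$.
The length of a face $e$ is $h_e$.
The mesh is \emph{$\ell$-irregular} if the sizes of any two elements with a common face differ by a factor of at most
\[
N=2^\ell .
\]
All meshes below are $\ell$-irregular.

Let $V_h$ be the space of functions that have degree at most $p\ge1$ in each variable on each element, and let $V_C=V_h\cap H^1_0(\Omega)$.
With the usual averages $\{\cdot\}$ and jumps $\llb\cdot\rrb$, which are one-sided on $\partial\Omega$, the symmetric interior penalty form \cite{Arnold} is
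\[
\A(u,v)=\int_\Omega\nabla_hu\cdot\nabla_hv\,dx
+\sum_{e\in\Gamma}\int_e\Big(\eta\frac{p^2}{h_e}\llb u\rrb\cdot\llb v\rrb-\{\nabla_hu\}\cdot\llb v\rrb-\{\nabla_hv\}\cdot\llb u\rrb\Big)ds .
\]

\begin{rem}
The constants hidden in $\lesssim$, $\gtrsim$ and $\approx$ are absolute.
In particular, they do not depend on $\T$, $p$, $\eta$ or $\ell$.
\end{rem}

\subsection{DG norms and estimates}

We use the two quadratic forms
\[
J(v)=\sum_{e\in\Gamma}\frac{p^2}{h_e}\|\llb v\rrb\|_{0,e}^2,
\qquad
M(v)=\sum_{\kappa\in\T}\frac{p^4}{h_\kappa^2}\|v\|_{0,\kappa}^2 .
\]
For a polynomial $q$ of degree $p$ on a segment $e$, and for $v\in V_h$, the standard inverse inequalities \cite{CHQZ} are
\begin{equation}\label{eq:inverse}
\|q\|_{\infty,e}^2\lesssim\frac{p^2}{|e|}\|q\|_{0,e}^2,\qquad
\|v\|_{0,\partial\kappa}^2\lesssim\frac{p^2}{h_\kappa}\|v\|_{0,\kappa}^2,\qquad
\|\nabla v\|_{0,\kappa}^2\lesssim\frac{p^4}{h_\kappa^2}\|v\|_{0,\kappa}^2 .
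\end{equation}
Since $h_e\le h_\kappa$ for $e\subset\partial\kappa$, the second of these gives $\sum_eh_ep^{-2}\|\{\nabla_hv\}\|_{0,e}^2\lesssim\|\nabla_hv\|_0^2$.
Hence there is an absolute constant $\eta_0\ge1$ such that
\begin{equation}\label{eq:coercive}
\A(v,v)\approx\|\nabla_hv\|_0^2+\eta J(v)\qquad\text{for all }v\in V_h
\end{equation}
whenever $\eta\ge\eta_0$.
We assume $\eta\ge\eta_0$ throughout.

Let $V_B$ be the space of functions in $V_h$ that vanish at the interior tensor-product Gauss--Lobatto nodes of all elements.
It is the direct sum of one-dimensional spaces $V_j$, each spanned by the Lagrange basis function of one boundary node of one element.
For $v=\sum_jv_j\in V_B$, we have \cite{BE,ASVZ}
\begin{equation}\label{eq:gll}
\|v\|_{0,\kappa}^2\lesssim\frac{h_\kappa}{p^2}\|v\|_{0,\partial\kappa}^2,\qquad
\|v\|_{0,\kappa}^2\approx\sum_j\|v_j\|_{0,\kappa}^2 .
\end{equation}

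\begin{lem}\label{lem:jacobi}
For $v=\sum_jv_j\in V_B$,
\[
\A(v,v)\lesssim\eta NM(v),\qquad \eta M(v)\lesssim\sum_j\A(v_j,v_j)\lesssim\eta NM(v).
\]
\end{lem}
\begin{proof}
The first bound follows from \eqref{eq:inverse}, \eqref{eq:coercive} and $h_e\ge h_\kappa/N$, and it applies to each $v_j$.
The function $v_j$ is supported on one element $\kappa$, so $J(v_j)\ge p^2h_\kappa^{-1}\|v_j\|_{0,\partial\kappa}^2\gtrsim M(v_j)$.
Now sum over $j$, using \eqref{eq:gll}.
\end{proof}

\subsection{Chains of hanging vertices}

A \emph{master edge} is an element side that is not properly contained in another element side.
The interiors of the master edges are pairwise disjoint.
For each master edge $E$ we fix an element $\kappa_E$ that has $E$ as a side.
The faces in $E$ divide it into dyadic intervals of length at least $|E|/N$.
A vertex is \emph{hanging} if it lies in the interior $E^\circ$ of a master edge, and \emph{regular} otherwise.
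Vertices on $\partial\Omega$ are regular.

A hanging vertex $\nu\in E^\circ$ is a corner of exactly two elements, both smaller than $\kappa_E$.
Let $\tau_\nu\le1$ be the ratio of their sizes.
Exactly one master edge $E_\nu$ ends at $\nu$.
It is perpendicular to $E$, and is a side of the larger of the two elements.
Thus $|E_\nu|<|E|$, and the face of $E_\nu$ at $\nu$ has length $\tau_\nu|E_\nu|$.

\begin{lem}\label{lem:forest}
A master edge has at most one hanging endpoint.
\end{lem}
\begin{proof}
Call a dyadic square \emph{present} if it is a union of elements.
The siblings of a present square of size less than one are present.
If $\nu$ is hanging, then $E_\nu$ is the common side of two such squares.
One endpoint of $E_\nu$ is either the center of their common parent, or the midpoint of the side shared by their two parents.
This point is a corner of four present squares, so it is regular.
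\end{proof}

\begin{rem}
A \emph{chain} is a sequence of hanging vertices with $\nu_{i+1}\in E_{\nu_i}^\circ$.
Chains of any length occur already for $\ell=2$.
To obtain one, subdivide an interior square $R_1$ of a uniform mesh, then one of its quarters $R_2$, and thereafter the quarter $R_{i+2}$ of $R_{i+1}$ that touches the center of $R_i$.
\end{rem}

\section{Conforming approximation}\label{sec:approx}

Let $\C(\T,p)$ be the smallest constant such that
\begin{equation}\label{eq:oswald}
\min_{u_c\in V_C}M(u-u_c)\le\C(\T,p)\,J(u)\qquad\text{for all }u\in V_h .
\end{equation}
It is finite on each mesh, because $J$ vanishes only on $V_C$.
We want to know whether it is bounded over all $\ell$-irregular meshes.

\begin{rem}\label{rem:weights}
On a quasi-uniform mesh, \eqref{eq:oswald} is the averaging estimate \cite[(13)]{PK} with the best choice of $u_c$.
On a graded mesh the local weights $h_\kappa^{-2}$ matter, and by Lemma \ref{lem:jacobi} they are the ones that the Jacobi method requires.
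Our counterexamples are not quasi-uniform, and they concern the weighted estimate.
They do not contradict \cite{PK} or \cite{KP}.
\end{rem}

\subsection{An averaging operator}

As in \cite{BE,HSW}, we choose one trace on each edge and then reconcile the values at the vertices.
For the second step we use the Fej\'er kernel.
Let
\[
g(t)=(1-t)\Big(\frac{\sin p\vartheta}{p\sin\vartheta}\Big)^2,\qquad t=\sin^2\vartheta\in[0,1],
\]
which is a polynomial of degree $p$ in $t$.
With $\phi_\gamma(t)=\min\{1,(\gamma t)^{-1}\}$ for $\gamma>0$, we have
\begin{equation}\label{eq:g}
g(0)=1,\qquad 0\le g(t)\le(1-t)\,\phi_{p^2}(t),\qquad
\int_\tau^\infty\phi_\gamma^2\,dt\le\frac2\gamma\,\phi_\gamma(\tau)\quad(\tau\ge0).
\end{equation}
For an endpoint $a$ of a master edge $E$, let $g_{E,a}(x)=g(|x-a|/|E|)$ on $E$.

Given $u\in V_h$, let $u_E$ be the trace of $u|_{\kappa_E}$ if $E$ is an interior master edge, and let $u_E=0$ if $E\subset\partial\Omega$.
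At a regular vertex $a$, let $c(a)$ be the mean of the values of $u$ if $a\in\Omega$, and zero if $a\in\partial\Omega$.
Taking the master edges in order of decreasing length, define
\[
\delta_E(a)=c(a)-u_E(a),\qquad
w_E=u_E+\sum_{a\in\partial E}\delta_E(a)\,g_{E,a},\qquad
c(\nu)=w_E(\nu)\quad\text{for }\nu\in E^\circ .
\]
This is possible because a hanging endpoint of $E$ lies in a longer master edge.
Each $w_E$ agrees with $c$ at all vertices on $E$.
Hence there is a unique $\Qh u\in V_C$ that equals $w_E$ on every $E$ and satisfies $u-\Qh u\in V_B$.

For a hanging vertex $\nu$, write $\delta(\nu)=\delta_{E_\nu}(\nu)$.
These numbers solve
\begin{equation}\label{eq:recursion}
\delta=K\delta+\epsilon+r,
\end{equation}
where, for $\nu\in E^\circ$,
\[
\epsilon(\nu)=u_E(\nu)-u_{E_\nu}(\nu),\qquad
r(\nu)=\sum_{\substack{a\in\partial E\\ \text{regular}}}\delta_E(a)g_{E,a}(\nu),\qquad
(K\delta)(\nu)=\sum_{\substack{a\in\partial E\\ \text{hanging}}}\delta(a)g_{E,a}(\nu).
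\]
By Lemma \ref{lem:forest}, the last sum has at most one term.

\begin{lem}\label{lem:local}
Let $m(E,a)=\sum_{e\subset E}p^2h_e^{-1}\|g_{E,a}\|_{0,e}^2$. For all $\ell$ and $p$,
\begin{gather}
\sum_E\sum_{\substack{a\in\partial E\\ \mathrm{regular}}}\delta_E(a)^2+\sum_\nu\epsilon(\nu)^2\lesssim J(u),\label{eq:sources}\\
M(u-\Qh u)\lesssim NJ(u)+\sum_\nu m(E_\nu,\nu)\,\delta(\nu)^2 .\label{eq:cost}
\end{gather}
\end{lem}
\begin{proof}
If $a$ is regular, $|\delta_E(a)|$ is at most the sum of $|\llb u\rrb(a)|$ over the faces that end at $a$, of which there are at most four.
The number $|\epsilon(\nu)|$ is the size of the jump at $\nu$ across the face shared by $\kappa_E$ and $\kappa_{E_\nu}$.
So \eqref{eq:sources} follows from the first inequality in \eqref{eq:inverse}.

Let $v=u-\Qh u$. By \eqref{eq:gll}, $M(v)\lesssim\sum_\kappa p^2h_\kappa^{-1}\|v\|_{0,\partial\kappa}^2$.
On a side of $\kappa$ contained in $E$,
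\[
v|_\kappa=(u|_\kappa-u_E)-\sum_{a\in\partial E}\delta_E(a)g_{E,a}.
\]
Either the first term vanishes, or the side is a face and this term is the jump of $u$, up to sign.
Therefore $M(v)\lesssim J(u)+\sum_E\sum_{a\in\partial E}m(E,a)\delta_E(a)^2$.
Finally, $m(E,a)\le2N$ by \eqref{eq:g}, and we apply \eqref{eq:sources} to the regular endpoints.
\end{proof}

\subsection{The subcritical case}

We now find weights in which $K$ is a contraction.
The weight of $\nu$ depends only on $\tau_\nu$, which is the relative distance from $\nu$ to the next vertex along $E_\nu$.

\begin{lem}\label{lem:weights}
Let $(\ell,p)$ be subcritical.
There are weights $0<W_\nu\le9$ with the following properties, where $\Sigma(E,a)=\sum_{\nu\in E^\circ}W_\nu\,g_{E,a}(\nu)^2$.
\begin{enumerate}
\item[(a)] $\Sigma(E,a)\lesssim1$ for every master edge $E$ and endpoint $a$.
\item[(b)] $\Sigma(E_a,a)\le0.99\,W_a$ for every hanging vertex $a$.
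\item[(c)] $m(E_a,a)\lesssim NW_a$ for every hanging vertex $a$.
\end{enumerate}
\end{lem}
\begin{proof}
Identify $E$ with $[0,1]$ and $a$ with $0$.
Let $[0,\tau]$ be the first face of $E$, so that $\tau=\tau_a$ if $a$ is hanging.

\emph{Case 1: $\ell\ge5$ and $8N\le p^4$.}
Let $\gamma=\sqrt{8N}$, $\phi=\phi_\gamma$ and $W_\nu=\phi(\tau_\nu)$.
Then $\gamma\le N$ and $\gamma\le p^2$, and so $g\le\phi$.
For $\nu\in E^\circ$, let $s_\nu$ be the length of the longer of the two faces of $E$ at $\nu$.
The shorter one has length $\tau_\nu s_\nu\ge1/N$.
Hence $W_\nu\le Ns_\nu/\gamma$, and
\[
\Sigma(E,a)\le\frac N\gamma\sum_{\nu\in E^\circ}s_\nu\,\phi(\nu)^2 .
\]
Charge each term of this sum to the longer face at $\nu$.
The first face is charged at most $\tau\phi(\tau)^2\le\phi(\tau)/\gamma$.
Any other face $[t_1,t_2]$ is dyadic, so $t_2\le2t_1$.
Since $t\phi(t)$ is nondecreasing and $\phi$ is nonincreasing,
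\[
\int_{t_1}^{t_2}\phi^2\,dt\ge(t_2-t_1)\frac{t_1}{t_2}\,\phi(t_1)^2,\qquad
\int_{t_1}^{t_2}\phi^2\,dt\ge(t_2-t_1)\,\phi(t_2)^2 .
\]
This face is therefore charged at most $3\int_{t_1}^{t_2}\phi^2\,dt$.
By \eqref{eq:g}, the total charge is at most $7\phi(\tau)/\gamma$.
Thus $\Sigma(E,a)\le7N\gamma^{-2}\phi(\tau)=\frac78\phi(\tau)$, which proves (a) and (b).
Treating the first face separately, we also obtain from \eqref{eq:g} that
\[
m(E,a)\le\frac2\tau+2N\phi_{p^2}(\tau)\le4N\phi(\tau),
\]
because $\tau\ge1/N$ and $\gamma\le N$. This proves (c).

\emph{Case 2: $\ell\le4$.}
Now $\tau_\nu\in\{1,\frac12,\frac14,\frac18\}$, and we set $W_\nu=\frac1{400},3,7,9$ respectively.
An edge has at most $15$ hanging vertices and $m(E,a)\le2N$, so (a) and (c) are clear.
If $\tau_a=1$, the sum in (b) is empty.
Otherwise the faces of $E_a$ have lengths $2^{-\lambda}$, with \emph{levels} $\lambda\in\{1,2,3,4\}$.
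The vertices between faces of equal level contribute at most $15/400$ in total.
All other vertices are of the form $i/8$, and $g(i/8)^2\le(8-i)^2/64$.

Let $(\omega_0,\omega_1,\omega_2,\omega_3)=(0,3,7,9)$, and give a vertex $i/8$ between faces of levels $\lambda$ and $\lambda'$ the score $(8-i)^2\omega_{|\lambda-\lambda'|}$.
Let $F_i(\lambda)$ be the largest total score of the vertices in $[i/8,1)$, given that a face of level $\lambda$ ends at $i/8$.
Then $F_8=0$ and
\[
F_i(\lambda)=\max_{\lambda'}\big[(8-i)^2\omega_{|\lambda-\lambda'|}+F_{i'}(\lambda')\big].
\]
Here $\lambda'\le4$ runs over the levels of the dyadic intervals that start at $i/8$.
We have $i'=i+2^{3-\lambda'}$ for $\lambda'\le3$, and $i'=i+1$ for $\lambda'=4$, since faces of level four come in pairs.
The values of $F_i(\lambda)$ are as follows.
\begin{center}
\begin{tabular}{c|ccccccc}
\toprule
$i$&7&6&5&4&3&2&1\\
\midrule
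$\lambda=1$&&&&\textbf{186}&&&\\
$\lambda=2$&&31&&154&&\textbf{439}&\\
$\lambda=3$&3&15&55&112&219&295&\textbf{553}\\
$\lambda=4$&3&28&42&144&187&406&442\\
\bottomrule
\end{tabular}
\end{center}
The bold entries correspond to $\tau_a=\frac12,\frac14,\frac18$. Statement (b) follows from
\[
\tfrac{186}{64}+\tfrac{15}{400}<0.99\cdot3,\qquad
\tfrac{439}{64}+\tfrac{15}{400}<0.99\cdot7,\qquad
\tfrac{553}{64}+\tfrac{15}{400}<0.99\cdot9 .\qedhere
\]
\end{proof}

\begin{thm}\label{thm:sub}
Let $(\ell,p)$ be subcritical. On every $\ell$-irregular mesh,
\[
M(u-\Qh u)\lesssim2^\ell J(u)\qquad\text{for all }u\in V_h .
\]
Moreover $\sup_\T\C(\T,p)\approx2^\ell$, where the supremum is over all $\ell$-irregular meshes.
\end{thm}
\begin{proof}
Let $\|\delta\|_W^2=\sum_\nu W_\nu\delta(\nu)^2$.
By Lemmas \ref{lem:forest} and \ref{lem:weights}(b),
\[
\|K\delta\|_W^2=\sum_{a\text{ hanging}}\Sigma(E_a,a)\,\delta(a)^2\le0.99\,\|\delta\|_W^2 .
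\]
By \eqref{eq:sources} and Lemma \ref{lem:weights}(a), $\|\epsilon\|_W^2+\|r\|_W^2\lesssim J(u)$.
So \eqref{eq:recursion} gives $\|\delta\|_W^2\lesssim J(u)$.
The upper bound now follows from \eqref{eq:cost} and Lemma \ref{lem:weights}(c).

For the lower bound, take an interior vertex of a uniform mesh as the origin, and scale the elements to unit size, which changes neither $M$ nor $J$.
Among the four elements at the origin, divide those in the second and fourth quadrants into $N\times N$ squares.
Let $u$ equal $g(x)g(y)$ on $[0,1]^2$, $g(x)g(-Ny)$ on $[0,1]\times[-\frac1N,0]$, $g(-Nx)g(y)$ on $[-\frac1N,0]\times[0,1]$, and zero elsewhere.
It jumps only across two faces at the origin, and $J(u)\le4$.

Let $u_c\in V_C$ and $v=u-u_c$.
On one of the two undivided elements at the origin, $|v(0)|\ge\frac12$.
By \eqref{eq:inverse}, $M(v)\gtrsim1$, and the trace from this element on a side $E$ through the origin satisfies $p^2\|v\|_{0,E}^2\gtrsim1$.
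Since $p^2\|\llb v\rrb\|_{0,E}^2\le2/N$, the trace from the small elements satisfies the same bound once $N$ exceeds an absolute constant.
The trace inequality on these elements then gives $M(v)\gtrsim N$.
\end{proof}

\subsection{The supercritical case}

We construct self-similar meshes on which the error of \emph{every} conforming approximation is amplified from one generation to the next.
A \emph{pattern} is a partition of a square, one side of which is called its \emph{base}, into dyadic squares.
Some of these are marked as \emph{children}, and are assigned patterns of their own.
With the base at the bottom, let $(i,j)_n$ be the square in column $i$ and row $j$ of the $n\times n$ grid, counted from zero.
We use the following patterns, shown in Figure \ref{fig:patterns}.
\begin{itemize}
\item $G_n$, for a power of two $n\ge8$, is the $n\times n$ grid. Its children are $(0,j)_n$ and $(n-1,j)_n$ for $j=1,3,\dots,n-3$, all with pattern $G_n$.
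\item $X$ is the $4\times4$ grid with each square of the top row divided into four. Its children are $(0,1)_4$ and $(3,1)_4$, with pattern $Y$, and $(2,7)_8$ and $(5,7)_8$, with pattern $X$.
\item $Y$ is the $8\times8$ grid. Its children are $(0,j)_8$ and $(7,j)_8$ for $j=1,3,5$, together with $(2,7)_8$ and $(5,7)_8$, all with pattern $X$.
\end{itemize}
Each child has exactly one side on the boundary of its parent, and we take this side as its base.
No child touches the base of its parent or another child. Furthermore,
\begin{equation}\label{eq:sides}
\text{each side of a child, other than its base, is a full side of an unmarked square.}
\end{equation}

\begin{figure}
\centering
\begin{tikzpicture}[scale=0.42]
\foreach \i in {0,7} \foreach \j in {1,3,5} {\fill[gray!40] (\i,\j) rectangle ++(1,1);}
\draw (0,0) grid (8,8);
\draw[line width=2pt] (0,0)--(8,0);
\node at (4,-1) {$G_8$};
\begin{scope}[xshift=11cm]
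\foreach \i in {0,6} {\fill[gray!40] (\i,2) rectangle ++(2,2); \node at (\i+1,3) {$Y$};}
\foreach \i in {2,5} {\fill[gray!40] (\i,7) rectangle ++(1,1); \node at (\i+0.5,7.5) {\tiny$X$};}
\draw[step=2] (0,0) grid (8,6);
\draw (0,6) grid (8,8);
\draw[line width=2pt] (0,0)--(8,0);
\node at (4,-1) {$X$};
\end{scope}
\begin{scope}[xshift=22cm]
\foreach \i/\j in {0/1,0/3,0/5,7/1,7/3,7/5,2/7,5/7} {\fill[gray!40] (\i,\j) rectangle ++(1,1); \node at (\i+0.5,\j+0.5) {\tiny$X$};}
\draw (0,0) grid (8,8);
\draw[line width=2pt] (0,0)--(8,0);
\node at (4,-1) {$Y$};
\end{scope}
\end{tikzpicture}
\caption{The refinement patterns. Children are shaded, and the base is drawn in bold.}
\label{fig:patterns}
\end{figure}

Let $(\ell,p)$ be supercritical.
In the uniform mesh of size $\frac14$, mark one square $R_0$ away from $\partial\Omega$.
If $2^\ell\ge8(p+1)^4$, give it the pattern $G_n$ with $n=2^{\lfloor\ell/2\rfloor}\ge2(p+1)^2$.
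In the remaining cases, which are $p=1$ and $\ell\in\{5,6\}$, give it the pattern $Y$ and set $n=8$.
The square $R_0$ is generation zero, its children are generation one, and so on.
For $k\ge1$, let $\T_k$ be the mesh obtained by subdividing the marked squares of generations $0,\dots,k-1$ according to their patterns.

\begin{lem}\label{lem:irregular}
The mesh $\T_k$ is $\ell$-irregular.
\end{lem}
\begin{proof}
Let $R$ be a marked square.
Relative to $R$, the elements of $R$ along its base have size at least $\frac1n$, $\frac14$ or $\frac18$ for the patterns $G_n$, $X$ and $Y$.
Children meet $\partial R$ only in their bases.
So the elements of $R$ along $\partial R$ have relative size at least $n^{-2}$ for $G_n$, and at least $\frac14\cdot\frac18$ for $X$ and $Y$.
In both cases this is at least $2^{-\ell}$.

Given two elements with a common face, consider the pattern of the smallest marked square containing both, or the initial mesh if there is no such square.
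If both elements are unmarked squares of this partition, their sizes differ by a factor of at most two.
Otherwise, by \eqref{eq:sides}, one lies along the boundary of a marked square, and the other has the size of that square.
\end{proof}

The amplification factor for $G_n$ is a Christoffel function of the discrete Chebyshev polynomials.

\begin{lem}\label{lem:christoffel}
Let $m\ge p+1$ and $A_j=\prod_{i=0}^{j-1}\frac{m+1+i}{m-i}$. Every polynomial $q$ of degree at most $p$ satisfies
\[
q(0)^2\le(A_{p+1}-1)\sum_{i=1}^mq(i)^2 .
\]
\end{lem}
\begin{proof}
Let $\rho_j=\prod_{i=1}^j\frac{m+i}{m-i}$.
The polynomials $H_j(x)={}_3F_2(-j,j+1,1-x;1,1-m;1)$, $0\le j<m$, are orthogonal on $\{1,\dots,m\}$, with squared norms $m\rho_j/(2j+1)$ \cite[\S9.5]{KLS}.
The Chu--Vandermonde identity gives $H_j(0)=\rho_j$.
Expanding $q$ in this basis and using the Cauchy--Schwarz inequality, we obtain the estimate with the constant $\sum_{j=0}^p(2j+1)\rho_j/m$.
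This sum telescopes, because $A_j=(m-j)\rho_j/m$ and $A_{j+1}=(m+j+1)\rho_j/m$.
\end{proof}

Let $R_1$ be the lowest child on the left side of $R_0$.
In statements about $\T_k$, the letter $c$ denotes positive constants that depend only on $\ell$, $p$ and $\Omega$.

\begin{lem}\label{lem:growth}
There is $\alpha=\alpha(\ell,p)>0$ with the following property.
If $u\in V_h$ on $\T_k$ equals one on $R_1$ and zero on the other squares of generation one, then
\[
M(u-u_c)\ge c\,(\#\T_k)^\alpha\qquad\text{for all }u_c\in V_h\cap H^1(\Omega).
\]
For fixed $p$, we have $\alpha\to1$ as $\ell\to\infty$.
\end{lem}
\begin{proof}
Let $v=u-u_c$.
By \eqref{eq:sides}, $u_c$ is a single polynomial of degree $p$ along each side of a marked square other than its base.
If $R$ is a marked square of generation $j\ge1$, then $u$ is constant on $R$.
So $v|_R$ is continuous, and is a polynomial along these three sides.

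\emph{Pattern $G_n$.}
Let $\Phi_j$ be the sum, over the squares $R$ of generation $j$, of the squared values of $v|_R$ at the two ends of the base.
On each lateral side of $R$, the bases of the children end at the relative heights $1/n,\dots,(n-2)/n$.
Lemma \ref{lem:christoffel} with $m=n-2$ gives
\begin{equation}\label{eq:growth}
\Phi_{j+1}\ge\theta\,\Phi_j\qquad(1\le j<k)
\end{equation}
with $\theta=1/(A_{p+1}-1)$.
For $p=1$ we have $A_2\le\frac{56}{30}$. For all $p$,
\[
A_{p+1}=\prod_{i=0}^p\Big(1+\frac{p+1}{m-i}\Big)\le\exp\frac{(p+1)^2}{n-2-p},
\]
and for $p\ge2$ the exponent is at most $\frac9{14}<\log2$.
Hence $\theta>1$.
For fixed $p$, the product also shows that $\theta/n\to(p+1)^{-2}$ as $n\to\infty$.
Finally, the left side of $R_0$ shows that $\Phi_1$ is at least the squared distance from $(1,1,0,\dots,0)\in\mathbb R^{n-2}$ to the polynomial sequences of degree at most $p$.
This distance is positive, since $n-4\ge p+1$.

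\emph{Patterns $X$ and $Y$, with $p=1$.}
Let $x(R)$ be the value of $v|_R$ at the midpoint of the base of $R$.
The base lies in a side of the parent along which $u_c$ is linear, so $x=x(R)$ is also the mean of $v|_R$ over the two ends of the base.
Let $y$ be its mean over the other two corners.
Let $\Phi_j$ be the sum of $x(R)^2$ over generation $j$, with weight $3$ for pattern $X$ and weight $5$ for pattern $Y$.

The children of $R$ come in mirror pairs $R',R''$.
If their bases have midpoints at relative height $t\in(0,1]$, then $x(R')$ and $x(R'')$ have mean $(1-t)x+ty$.
Hence $x(R')^2+x(R'')^2\ge2((1-t)x+ty)^2$.
If $R$ has pattern $X$, its children therefore contribute at least
\[
10\Big(\frac{5x+3y}8\Big)^2+6y^2\ge\frac{250}{79}\,x^2\ge1.02\cdot3x^2 .
\]
If $R$ has pattern $Y$, then $t=\frac3{16},\frac7{16},\frac{11}{16},1$, and they contribute at least
\[
\frac3{128}\big(275x^2+314xy+435y^2\big)\ge\frac{742}{145}\,x^2\ge1.02\cdot5x^2 .
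\]
In both lines we have minimized over $y$.
So \eqref{eq:growth} holds with $\theta=1.02$.
Also $\Phi_1\ge c$, because no linear function on the left side of $R_0$ takes the values $1,0,0$ at the three base midpoints.

In both cases, the squares of generation $k$ are elements.
The first two inequalities in \eqref{eq:inverse} then give $M(v)\gtrsim\Phi_k\ge c\,\theta^k$.
A pattern has at most $n^2$ squares and at most $n$ children, so $n^k\ge c\,\#\T_k$.
We take $\alpha=\log\theta/\log n$.
\end{proof}

\begin{thm}\label{thm:super}
Let $(\ell,p)$ be supercritical.
Then the $\ell$-irregular meshes $\T_k$ satisfy $\C(\T_k,p)\ge c\,(\#\T_k)^\alpha\to\infty$.
\end{thm}
\begin{proof}
Apply Lemma \ref{lem:growth} to the characteristic function $u$ of $R_1$.
It jumps across at most $4N$ faces, so $J(u)\le4Np^2$.
\end{proof}

Theorems \ref{thm:sub} and \ref{thm:super} together locate the threshold.

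\begin{cor}
Let $\ell_*(p)$ be the largest $\ell$ for which $\C(\T,p)$ is bounded over all $\ell$-irregular meshes. Then $\ell_*(1)=4$, and for every $p$,
\[
\max\{4,\lfloor4\log_2p\rfloor-3\}\le\ell_*(p)<4\log_2(p+1)+3 .
\]
\end{cor}

\subsection{A consequence for conforming elements}

Let $u\in H_0^1(\Omega)$ solve $-\Delta u=f$ with $f\in L^2(\Omega)$, and let $u_h\in V_C$ be its Galerkin approximation.
The standard residual estimator is
\[
\mathcal E^2=\sum_\kappa h_\kappa^2\|f+\Delta u_h\|_{0,\kappa}^2+\sum_{e\not\subset\partial\Omega}h_e\|\llb\partial_nu_h\rrb\|_{0,e}^2 .
\]

\begin{cor}
If $(\ell,p)$ is subcritical, then $\|\nabla(u-u_h)\|_0\le C\mathcal E$ on every $\ell$-irregular mesh, with $C$ depending only on $\ell$.
If $(\ell,p)$ is supercritical, then on $\T_k$ there is a nonzero $f\in V_h$ for which $\|\nabla(u-u_h)\|_0\ge c\,(\#\T_k)^{\alpha/2}\mathcal E$.
\end{cor}
\begin{proof}
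In the first case, let $z=u-u_h$, and let $\bar z\in V_h$ consist of its means over the elements.
The Poincar\'e and trace inequalities give
\[
h_\kappa^{-2}\|z-\bar z\|_{0,\kappa}^2+h_\kappa^{-1}\|z-\bar z\|_{0,\partial\kappa}^2\lesssim\|\nabla z\|_{0,\kappa}^2,
\]
and so $J(\bar z)\lesssim Np^2\|\nabla z\|_0^2$.
By Theorem \ref{thm:sub} and \eqref{eq:inverse}, the function $z_c=\Qh\bar z$ satisfies
\[
\sum_\kappa\big(h_\kappa^{-2}\|z-z_c\|_{0,\kappa}^2+h_\kappa^{-1}\|z-z_c\|_{0,\partial\kappa}^2\big)\lesssim N^2\|\nabla z\|_0^2 .
\]
Galerkin orthogonality gives $\|\nabla z\|_0^2=(\nabla z,\nabla(z-z_c))$.
Integration by parts on each element and the Cauchy--Schwarz inequality finish the argument.

In the second case, fix $z\in C_c^\infty(\Omega)$, independent of $k$, that equals one on $R_1$ and zero on the other squares of generation one.
Let $z_h$ be its $L^2$ projection onto $V_h$, and let $h$ be the piecewise constant mesh size.
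Choose $z_c\in V_C$ to minimize $M(z_h-z_c)$, and set $f=h^{-2}(z_h-z_c)$.
Then $f$ is orthogonal to $V_C$, so $u_h=0$ and $\mathcal E=\|hf\|_0$. Moreover,
\[
\|\nabla u\|_0\|\nabla z\|_0\ge(f,z)=(f,z_h-z_c)=\mathcal E^2 .
\]
Lemma \ref{lem:growth} applies to $z_h$, and gives $\mathcal E^2=p^{-4}M(z_h-z_c)\ge c\,(\#\T_k)^\alpha$.
\end{proof}

\section{Preconditioning and space decomposition}\label{sec:prec}

For a decomposition $V_h=\sum_iU_i$ with $\A$-orthogonal projections $P_i$, the operator $S=\sum_iP_i$ satisfies \cite{XZ}
\begin{equation}\label{eq:xz}
\A(S^{-1}u,u)=\min\Big\{\sum_i\A(u_i,u_i):u_i\in U_i,\ \sum_iu_i=u\Big\}.
\end{equation}
We write $\cond(S)=\lambda_{\max}(S)/\lambda_{\min}(S)$, and note that $\lambda_{\max}(S)\ge1$.

\subsection{Conforming and boundary subspaces}

Let $P_C$, $P_B$ and $P_j$ be the projections onto $V_C$, $V_B$ and $V_j$, and let
\[
P=P_C+P_B,\qquad T=P_C+\sum_jP_j .
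\]
These are the two preconditioned operators of \cite{PK} with an exact conforming solver, since the edge blocks of that paper are empty when the degree is uniform.
The conforming space in \cite{PK} carries no boundary condition.
The next theorem and its proof hold for that choice as well.

\begin{thm}\label{thm:prec}
Let $\eta\ge\eta_0$.
If $(\ell,p)$ is subcritical, then on every $\ell$-irregular mesh,
\[
\cond(P)\lesssim2^\ell,\qquad\cond(T)\lesssim8^\ell .
\]
If $(\ell,p)$ is supercritical, then $\cond(T)\ge c\,(\#\T_k)^\alpha$ on $\T_k$.
If in addition $p\ge2$, then $\cond(P)\ge c\,\eta^{-1}(\#\T_k)^\alpha$.
\end{thm}
\begin{proof}
In the subcritical case, let $v=u-\Qh u=\sum_jv_j$.
Since $J(v)=J(u)$, Theorem \ref{thm:sub} and \eqref{eq:inverse} give
\[
\A(v,v)\lesssim M(v)+\eta J(u)\lesssim N\A(u,u).
\]
The triangle inequality gives the same bound for $\Qh u$.
By \eqref{eq:xz}, $\lambda_{\min}(P)\gtrsim1/N$, while $\lambda_{\max}(P)\le2$.
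Lemma \ref{lem:jacobi} gives $\sum_j\A(v_j,v_j)\lesssim\eta N^2J(u)$, so $\lambda_{\min}(T)\gtrsim N^{-2}$.
It also gives $\A(w,w)\lesssim N\sum_j\A(w_j,w_j)$ for every $w\in V_B$, so $\lambda_{\max}(T)\lesssim N$.

In the supercritical case, let $u$ be the characteristic function of $R_1$, so that $\A(u,u)\le4\eta Np^2$.
For any splitting $u=u_c+v$ with $v\in V_B$, Lemmas \ref{lem:jacobi} and \ref{lem:growth} give
\[
\sum_j\A(v_j,v_j)\gtrsim\eta M(v)\ge c\,\eta\,(\#\T_k)^\alpha .
\]
If $p\ge2$, then $v$ vanishes at an interior node of each element.
Scaling and the equivalence of norms in finite dimensions then give $\|\nabla_hv\|_0^2\ge cM(v)$.
Both lower bounds follow from \eqref{eq:xz}.
\end{proof}

Thus, for $p\ge2$, even an exact solve on all of $V_B$ does not remove the growth at fixed $\eta$.

\subsection{Hanging vertex subspaces}

The remedy is to correct the error at a hanging vertex $\nu\in E^\circ$ with a function that lives on the scale of $E_\nu$.
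Let $\Omega_\nu$ be the union of the two dyadic squares with side $E_\nu$.
One of them is the element $\kappa_{E_\nu}$, and the other is a union of elements, which may be very small.
On each of the two squares, let $\psi_\nu$ be the bilinear function that equals one at $\nu$ and zero at the other corners, and let $\psi_\nu=0$ outside $\Omega_\nu$.
This is one half of a nodal function of the kind used in multilevel methods \cite{BPX}.
It belongs to $V_h$, vanishes on $\partial\Omega$, and is continuous away from $E^\circ$.
Let $P_\nu$ be the projection onto its span, and define
\[
T^+=T+\sum_\nu P_\nu .
\]
The sets $\Omega_\nu$ can be nested to any depth, so there is no finite overlap property.
We use instead the standard maximal function argument for sparse families of squares.

\begin{lem}\label{lem:sparse}
If $\psi=\sum_\nu d_\nu\psi_\nu$, then $\A(\psi,\psi)\lesssim N\sum_\nu d_\nu^2\,\A(\psi_\nu,\psi_\nu)$.
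\end{lem}
\begin{proof}
Fewer than $N$ of the functions $\psi_\nu$ jump across any one face, so $J(\psi)\le N\sum_\nu d_\nu^2J(\psi_\nu)$.
Let $0\le\zeta\in L^2(\mathbb R^2)$, and let $\zeta^*$ be its Hardy--Littlewood maximal function, so that $\|\zeta^*\|_0\lesssim\|\zeta\|_0$ \cite{Stein}.
The mean of $\zeta$ over $\Omega_\nu$ is at most a constant times $\zeta^*(x)$ for every $x\in\kappa_{E_\nu}$.
Since $|\nabla_h\psi_\nu|\lesssim|E_\nu|^{-1}$,
\[
\int_\Omega|\nabla_h\psi|\,\zeta\,dx\lesssim\sum_\nu\frac{|d_\nu|}{|E_\nu|}\int_{\Omega_\nu}\zeta\,dx
\lesssim\sum_\nu|d_\nu|\,\|\zeta^*\|_{0,\kappa_{E_\nu}}
\lesssim\Big(\sum_\nu d_\nu^2\Big)^{1/2}\|\zeta\|_0 .
\]
The last step uses that an element occurs as $\kappa_{E_\nu}$ at most four times.
Hence $\|\nabla_h\psi\|_0^2\lesssim\sum_\nu d_\nu^2\approx\sum_\nu d_\nu^2\|\nabla_h\psi_\nu\|_0^2$, and we conclude with \eqref{eq:coercive}.
\end{proof}

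\begin{thm}\label{thm:repair}
For every $\ell$ there is a constant $C_\ell$ such that $\cond(T^+)\le C_\ell$ on every $\ell$-irregular mesh, for all $p\ge1$ and $\eta\ge\eta_0$.
\end{thm}
\begin{proof}
Lemmas \ref{lem:jacobi} and \ref{lem:sparse}, with \eqref{eq:xz}, give $\lambda_{\max}(T^+)\lesssim N$.
If $p^4\ge8N$, then $\lambda_{\min}(T^+)\ge\lambda_{\min}(T)\gtrsim N^{-2}$ by the proof of Theorem \ref{thm:prec}.
We may therefore assume that $p^4<8N$.
Below, $C$ denotes constants that depend only on $\ell$.

Let $u\in V_h$, with $\epsilon$ and $r$ as in \eqref{eq:recursion}, and consider $u'=u-\sum_\mu d_\mu\psi_\mu$.
Each $\psi_\mu$ is continuous at the regular vertices and vanishes on $\partial\Omega$, so $u'$ has the same $r$ as $u$.
For $\nu\in E^\circ$, only the functions $\psi_\mu$ with $\mu\in E^\circ$ can jump at $\nu$. Hence
\[
\epsilon'(\nu)=\epsilon(\nu)+\sum_{\mu\in E^\circ}\psi_\mu(\nu)\,d_\mu,
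\]
where $\psi_\mu(\nu)$ is the value from the side opposite to $\kappa_E$.
We have $\psi_\nu(\nu)=1$.
If $\mu\ne\nu$ and $\psi_\mu(\nu)\ne0$, then $\nu$ lies strictly inside a side of one of the two squares of $\Omega_\mu$, and so $|E_\nu|<|E_\mu|$.
When the vertices of $E^\circ$ are ordered by $|E_\nu|$, the matrix $(\psi_\mu(\nu))$ is therefore unit triangular.
It has fewer than $N$ rows and its entries lie in $[0,1]$, so its inverse is bounded by $C$.

We choose $d$, edge by edge, so that $\epsilon'+r=0$.
By \eqref{eq:sources}, $\sum_\nu d_\nu^2\le CJ(u)$.
Since $J(\psi_\nu)\le Np^2\le C$, it follows that
\[
J(u')\le CJ(u),\qquad\sum_\nu d_\nu^2\,\A(\psi_\nu,\psi_\nu)\le C\eta J(u).
\]
For $u'$, the recursion \eqref{eq:recursion} reads $\delta'=K\delta'$.
Induction over the master edges, in order of decreasing length, gives $\delta'=0$.
By \eqref{eq:cost}, the function $v=u'-\Qh u'\in V_B$ satisfies $M(v)\le CJ(u)$.
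Lemma \ref{lem:jacobi} then gives $\sum_j\A(v_j,v_j)\le C\eta J(u)$.
We have obtained the splitting
\[
u=\Qh u'+\sum_jv_j+\sum_\nu d_\nu\psi_\nu .
\]
By Lemmas \ref{lem:jacobi} and \ref{lem:sparse} and the triangle inequality, its first term has energy at most $C\A(u,u)$.
Thus $\lambda_{\min}(T^+)\ge1/C$ by \eqref{eq:xz}.
\end{proof}

\begin{rem}
The new term is inexpensive to apply.
The moments of a residual against the four bilinear nodal functions of a dyadic square are fixed combinations of the corresponding moments on its quarters.
Given these moments on the elements, one pass up the quadtree yields the moments against all $\psi_\nu$, and one pass down assembles the correction.
Both passes take $O(\#\T)$ operations.
\end{rem}

\section{Conclusions}\label{sec:concl}

On planar quadtree meshes with uniform degree, a bound on the level of irregularity suffices for conforming approximation only up to a critical level, which is $4\log_2p+O(1)$ and equals four for bilinear elements.
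In the subcritical range \eqref{eq:regimes}, neither quasi-uniformity nor a bound on the chains of hanging vertices is needed.
In the supercritical range, both the conforming subspace preconditioner and the residual estimator can degenerate under refinement.
One extra function per hanging vertex repairs the preconditioner at every level.
Our lower bounds concern worst-case meshes, and we have not studied how often adaptive refinement produces them.
The exact value of $\ell_*(p)$ for $p\ge2$, and the corresponding threshold for octree meshes, remain open.

\begin{thebibliography}{99}
\bibitem{ASVZ} P.~F. Antonietti, M. Sarti, M. Verani, and L.~T. Zikatanov, \emph{A uniform additive Schwarz preconditioner for high-order discontinuous Galerkin approximations of elliptic problems}, J. Sci. Comput. 70 (2017), 608--630.
\bibitem{Arnold} D.~N. Arnold, \emph{An interior penalty finite element method with discontinuous elements}, SIAM J. Numer. Anal. 19 (1982), 742--760.
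\bibitem{BCNVV} L. Beir\~ao da Veiga, C. Canuto, R.~H. Nochetto, G. Vacca, and M. Verani, \emph{Adaptive VEM: stabilization-free a posteriori error analysis and contraction property}, SIAM J. Numer. Anal. 61 (2023); arXiv:2111.07656.
\bibitem{BN} A. Bonito and R.~H. Nochetto, \emph{Quasi-optimal convergence rate of an adaptive discontinuous Galerkin method}, SIAM J. Numer. Anal. 48 (2010), 734--771.
\bibitem{BPX} J.~H. Bramble, J.~E. Pasciak, and J. Xu, \emph{Parallel multilevel preconditioners}, Math. Comp. 55 (1990), 1--22.
\bibitem{BCCD} K. Brix, M. Campos Pinto, C. Canuto, and W. Dahmen, \emph{Multilevel preconditioning of discontinuous Galerkin spectral element methods. Part I: geometrically conforming meshes}, IMA J. Numer. Anal. 35 (2015); arXiv:1301.6768.
\bibitem{BCD} K. Brix, M. Campos Pinto, and W. Dahmen, \emph{A multilevel preconditioner for the interior penalty discontinuous Galerkin method}, SIAM J. Numer. Anal. 46 (2008), 2742--2768.
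\bibitem{BE} E. Burman and A. Ern, \emph{Continuous interior penalty $hp$-finite element methods for advection and advection-diffusion equations}, Math. Comp. 76 (2007), 1119--1140.
\bibitem{CHQZ} C. Canuto, M.~Y. Hussaini, A. Quarteroni, and T.~A. Zang, \emph{Spectral Methods: Fundamentals in Single Domains}, Springer, 2006.
\bibitem{CH} C. Carstensen and J. Hu, \emph{Hanging nodes in the unifying theory of a posteriori finite element error control}, J. Comput. Math. 27 (2009), 215--236.
\bibitem{CDK} J. \v{C}erven\'y, V. Dobrev, and T. Kolev, \emph{Nonconforming mesh refinement for high-order finite elements}, SIAM J. Sci. Comput. 41 (2019), C367--C392.
\bibitem{DLVZ} V.~A. Dobrev, R.~D. Lazarov, P.~S. Vassilevski, and L.~T. Zikatanov, \emph{Two-level preconditioning of discontinuous Galerkin approximations of second-order elliptic equations}, Numer. Linear Algebra Appl. 13 (2006), 753--770.
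\bibitem{HSW} P. Houston, D. Sch\"otzau, and T.~P. Wihler, \emph{Energy norm a posteriori error estimation of $hp$-adaptive discontinuous Galerkin methods for elliptic problems}, Math. Models Methods Appl. Sci. 17 (2007), 33--62.
\bibitem{KP} O.~A. Karakashian and F. Pascal, \emph{A posteriori error estimates for a discontinuous Galerkin approximation of second-order elliptic problems}, SIAM J. Numer. Anal. 41 (2003), 2374--2399.
\bibitem{KLS} R. Koekoek, P.~A. Lesky, and R.~F. Swarttouw, \emph{Hypergeometric Orthogonal Polynomials and Their $q$-Analogues}, Springer, 2010.
\bibitem{LZ} S. Li and W. Zheng, \emph{$hp$-optimal DG approximation and robust Schwarz decompositions on one-irregular cubical meshes}, arXiv:2606.27728, 2026.
\bibitem{Oswald} P. Oswald, \emph{On a BPX-preconditioner for P1 elements}, Computing 51 (1993), 125--133.
\bibitem{PK} W. Pazner and T. Kolev, \emph{Uniform subspace correction preconditioners for discontinuous Galerkin methods with $hp$-refinement}, arXiv:2009.01287, 2020.
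\bibitem{Stein} E.~M. Stein, \emph{Singular Integrals and Differentiability Properties of Functions}, Princeton University Press, 1970.
\bibitem{XZ} J. Xu and L. Zikatanov, \emph{The method of alternating projections and the method of subspace corrections in Hilbert space}, J. Amer. Math. Soc. 15 (2002), 573--597.
\end{thebibliography}

\end{document}
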